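# BORCH'S THEOREM FOR MULTI-PERIOD RISKS: THE SMOOTH PREFERENCES THAT ADMIT PARETO OPTIMAL ALLOCATION RULES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In one period, a Pareto optimal exchange between risk averse expected utility maximizers follows a rule that does not depend on the distribution of the risks. We determine when this remains true over finitely many periods, for common beliefs, interior optima and smooth utilities for processes with negative definite Hessian. The existence of a rule is equivalent to mutuality and to comonotonicity. It holds if and only if, locally around the points of a dense set, all the utilities are generated by one explicit recursion with common kernels. This yields new non-additive preferences for which Borch's theorem holds in full. For Kreps-Porteus utilities, a rule requires indifference to the timing of information or, under a non-degeneracy condition, a quota share. Finally, if the payments between two agents react to news at every date before the last, the Pareto optimal allocations identify both utilities locally, and globally in the analytic case.

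## KEYWORDS

Pareto optimality, allocation rule, multi-period risks, habit formation, recursive utility, inference of preferences.

## 1. INTRODUCTION

The theory of risk exchange rests on a theorem of Borch (1962), later developed by many authors (see Wilson (1968), Gerber (1978), Bühlmann and Jewell (1979) and Wyler (1990)). In a Pareto optimal one-period treaty, each share depends only on the aggregate risk (*mutuality*) and all shares move together (*comonotonicity*). Moreover, the function that produces the shares does not depend on the distribution of the risks. The parties can therefore write down an efficient treaty without estimating a model.

This last property would be most valuable for long-term risks such as longevity, where models are least reliable. Barrieu and Scandolo (2008) obtained the first order conditions for Pareto optimality when the agents maximize expected utilities for processes. They found allocation rules for time-additive preferences and, in cumulated form, for utilities of a commonly discounted sum. For state-dependent discounting, their conditions still involve conditional expectations of future risks. They left three subjects for further study: habit formation, recursive utility, and the inference of preferences from transactions.

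Dynamic Pareto optima have also been described by recursions that are solved model by model (see Kan (1995), Dumas, Uppal and Wang (2000) and Anderson (2005) for recursive utilities, and Tam, Ghossoub and Pesenti (2026) for dynamic risk measures). Here we ask for which preferences a single treaty is optimal in *all* models. Two sufficient conditions are known. The agents may be time-additive after a common linear change of variables, as in the linear habit transformation of Schroder and Skiadas (2002). Or they may be rescaled copies of each other, as in Gorman (1961) and Wilson (1968). To our knowledge, the general solution has not been given.

We give it for any finite number of agents and dates. We assume common beliefs, interior optima, and smooth utilities with negative definite Hessian. The main result, Theorem 3.3, states that a rule exists if and only if the utilities have an explicit normal form near each point of a dense set. The two known classes are extreme cases of this form. The form also contains a nonlinear kind of habit, described by one common kernel for each pair of dates, under which every agent keeps his own risk attitude at every date.

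Section 2 introduces allocation rules and shows that the three one-period properties hold or fail together. Section 3 contains the classification. Section 4 treats preferences that admit a rule for all Pareto weights. Section 5 applies the results to recursive utilities and to the inference of preferences. Examples and concluding comments follow.

## 2. PARETO OPTIMAL ALLOCATION RULES

### 2.1. Framework and definitions

There are $m\ge2$ agents and $N\ge2$ dates. For $x\in\mathbb R^N$ we write $x_{\le n}=(x_1,\dots,x_n)$, and similarly $x_{>n}$. The unit vectors are $e_1,\dots,e_N$, and $\mathbf 1$ is their sum.

**Definition 2.1** A *utility function for processes* is a $C^\infty$ function $w$ on an open convex set $D\subseteq\mathbb R^N$, with negative definite Hessian and $\partial w/\partial y_N>0$.

Agent $i$ has such a function $w_i$ on $D_i$, and the preference functional $U_i(Y)=\mathbb E w_i(Y)$. We fix an open box $Q\subseteq\mathbb R^N$ of aggregate paths, possibly unbounded.

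A *model* is a probability space with a filtration $(\mathcal F_n)_{1\le n\le N}$ and an adapted aggregate risk $X$ with values in a compact subset of $Q$. We let $\mathcal F_0$ be trivial. A model is *finite* if it has finitely many states, all of positive probability. An *allocation* consists of adapted processes $Y^i$, with values in compact subsets of $D_i$, whose sum is $X$. For weights $\lambda\in(0,\infty)^m$, it is *$\lambda$-optimal* if it maximizes $\sum_i\lambda_iU_i(Y^i)$. By strict concavity there is at most one such allocation.

In a finite model, an allocation is Pareto optimal if and only if it is $\lambda$-optimal for some $\lambda$. It is $\lambda$-optimal if and only if, for every $n$,

$$\lambda_i\,\mathbb E\Big[\frac{\partial w_i}{\partial y_n}(Y^i)\,\Big|\,\mathcal F_n\Big]\quad\text{does not depend on } i. \tag{1}$$

This is the finite version of Theorems 3.2 and 4.5 of Barrieu and Scandolo (2008). Indeed, separation gives non-negative weights, not all zero; (1) is the first order condition of a concave program; and (1) for $n=N$ shows that all the weights are positive.

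**Definition 2.2** A *rule* is a map $\phi=(\phi^i):Q\to\prod_iD_i$ with $\sum_i\phi^i(x)=x$ that is *non-anticipative*: each $\phi^i_n$ depends only on $x_{\le n}$. It is *Pareto optimal* if $\phi(X)$ is Pareto optimal in every finite model.

We call $\lambda$ *admissible* if, for every $x\in Q$, the maximum

$$W(x)=\max\Big\{\sum_i\lambda_iw_i(y^i):\ y^i\in D_i,\ \sum_iy^i=x\Big\}$$

is attained. The maximizer $\phi^\lambda(x)$, written $\phi(x)$ when $\lambda$ is fixed, is what the agents would choose if they knew the whole path in advance. It is characterized by the equality of the vectors $\lambda_i\nabla w_i(\phi^i(x))$, whose common value we denote by $p(x)$. Put

$$A_i=-\lambda_i\nabla^2w_i(\phi^i),\qquad S=\Big(\sum_iA_i^{-1}\Big)^{-1}.$$

By the implicit function theorem $\phi$ is smooth, and

$$\nabla W=p,\qquad \nabla^2W=-S,\qquad D\phi^i=A_i^{-1}S. \tag{2}$$

**Lemma 2.3** *The Pareto optimal rules are exactly the maps $\phi^\lambda$, with $\lambda$ admissible, that are non-anticipative. Such a rule is $\lambda$-optimal in every model, finite or not.*

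*Proof.* Let $\phi$ be a Pareto optimal rule. Consider a model with two states, both revealed at date 1, with paths $x$ and $x'$. By (1), there are weights for which $\lambda_i\nabla w_i(\phi^i)$ is independent of $i$, both at $x$ and at $x'$. The last coordinate at $x$ determines these weights up to a common factor. Hence the same weights serve for all $x'$, and $\phi=\phi^\lambda$.

Conversely, if $\phi^\lambda$ is non-anticipative, then $\phi^\lambda(X)$ is adapted and maximizes the weighted sum in every state. □

### 2.2. A first characterization

**Definition 2.4** The *after-effect* of date $n$ for agent $i$ at $y\in D_i$ is the unique vector $\ell^i_n(y)\in e_n+\operatorname{span}(e_j:j>n)$ such that the coordinates $j>n$ of $\nabla^2w_i(y)\,\ell_n^i(y)$ vanish.

It lists the later payments that keep the agent's later marginal utilities unchanged after one more unit is paid at date $n$. For a time-additive agent, $\ell_n^i=e_n$.

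**Theorem 2.5** *Let $\lambda$ be admissible. The following statements are equivalent:*

1. *$\phi^\lambda$ is a rule;*
2. *in every finite model, the date $n$ payments of a $\lambda$-optimal allocation are functions of $X_{\le n}$, for all $n$;*
3. *in every finite model, the date $n$ payments of a $\lambda$-optimal allocation are comonotone on each atom of $\mathcal F_{n-1}$, for all $n$;*
4. *in every finite model, the supremum of $\sum_i\lambda_iU_i$ is the same for all filtrations to which $X$ is adapted;*
5. *for all $x\in Q$ and all $n$, the vector $\ell_n(x)=\ell^i_n(\phi^i(x))$ does not depend on $i$.*

*In this case the marginal shares $\mu_n^i=\partial\phi^i_n/\partial x_n$ lie in $(0,1)$, and*

$$D\phi^i\,\ell_n=\mu^i_n\,\ell_n,\qquad \ell_j^{\top}S\,\ell_n=0\quad(j\ne n). \tag{3}$$

*Proof.* 5. ⇒ 1. Let $L$ be the unit lower triangular matrix with columns $\ell_n$. By definition $A_iL$ is upper triangular. So $L^\top A_iL$ is upper triangular and symmetric, hence diagonal. Thus $A_i^{-1}=L\Delta_iL^\top$ with $\Delta_i$ diagonal and positive. By (2),

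$$D\phi^i=L\,\Delta_i\Big(\sum_j\Delta_j\Big)^{-1}L^{-1},\qquad L^\top SL=\Big(\sum_j\Delta_j\Big)^{-1}.$$

The first matrix is lower triangular and $Q$ is a box, so $\phi$ is non-anticipative. The final assertions of the theorem follow from the same formulae.

1. ⇒ 5. Define $\ell_n$ as in Definition 2.4, with $S$ in place of the Hessian. By (2), $SD\phi^i$ is symmetric, so $S\,D\phi^i\ell_n=(D\phi^i)^\top S\ell_n$. As $D\phi^i$ is lower triangular, this vector vanishes after coordinate $n$. Also, $D\phi^i\ell_n$ vanishes before coordinate $n$. Uniqueness gives $D\phi^i\ell_n=\mu^i_n\ell_n$, where $\mu_n^i\neq0$ because $D\phi^i$ is invertible. Hence $A_i\ell_n=S\ell_n/\mu^i_n$, and so $\ell_n^i=\ell_n$.

1. ⇒ 2., 3., 4. The $\lambda$-optimal allocation is $\phi(X)$ for every filtration, and $\mu_n^i>0$.

2., 3. or 4. ⇒ 1. Suppose that 1. fails. Let $n$ be the first date at which some $\phi^i_n$ depends on later coordinates. Choose $x,x'$ with $x_{\le n}=x'_{\le n}$ and $\phi^i_n(x)\ne\phi^i_n(x')$. Consider two states with these paths, told apart at date $n$. Then $\phi(X)$ is adapted, hence $\lambda$-optimal, and it violates 2. The differences $\phi^i_n(x)-\phi^i_n(x')$ sum to zero over $i$, so two of them have opposite signs and 3. fails.

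If the states are told apart only at date $n+1$, every allocation stays at least a fixed distance from $\phi(X)$. By strict concavity the supremum is then strictly smaller, so 4. fails. □

**Remark 2.6** The link between time-additivity and the social value of information goes back at least to Hakansson, Kunkel and Ohlson (1982). Comonotonicity of one-period optima holds for all strictly risk averse agents (Landsberger and Meilijson (1994)). Over several periods it is a real restriction on preferences.

## 3. A GENERAL RESULT ON THE PREFERENCES THAT ADMIT A RULE

Statement 5. of Theorem 2.5 is a nonlinear system of partial differential equations, in which the unknown functions $w_i$ are evaluated at points that depend on all of them. In this section we find its general solution.

### 3.1. Technologies

Partition the dates into *blocks*, which need not be intervals. Order the blocks by their first dates: $J<K$ if $\min J<\min K$. Let $u=(u_1,\dots,u_N)$ range over an open box containing $0$, and put $\partial_n=\partial/\partial u_n$. We write $u_J$ for the coordinates in $J$, and $u_{>J}$ for those in the blocks after $J$.

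An *exposure* to a block $K$ is a smooth real function of $u_K$ if $K$ is a single date, and a real constant otherwise. For an exposure $a$ and a smooth map $Z$, define

$$(a\bullet Z)(u_K,u_{>K})=\int_0^{u_K}a(t)\,d_tZ(t,u_{>K}).$$

For constant $a$ this means $a\,[Z(u_K,u_{>K})-Z(0,u_{>K})]$.

**Definition 3.1** A *technology* consists of a partition into blocks and the following smooth data:

- for each block $J$, a map $g_J(u_J)\in\mathbb R^{N+1}$ such that, for $n\in J$, the first $n-1$ coordinates of $\partial_ng_J$ vanish;
- for each pair $J<K$, a *kernel* $\kappa_{JK}(u_J;\cdot)$, that is, an exposure to $K$ which depends on the parameters $u_n$ with $n\in J$ and $n<\min K$, and on no others.

Starting from the last block, it defines the maps

$$Z_J(u_J,u_{>J})=g_J(u_J)+\sum_{K>J}\kappa_{JK}(u_J;\cdot)\bullet Z_K. \tag{4}$$

A vector of $\mathbb R^{N+1}$ lists $N$ payments and one utility level. One may think of $J$ as an activity run at level $u_J$. It yields $g_J$ directly, and it commits its holder to layers of the later activities in the amounts $\kappa_{JK}$. Agents differ only in how much of each layer they hold, and by a constant.

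**Definition 3.2** The agents *share a technology* at $x^0\in Q$ if there are a technology, exposures $a^i_J$ and constants $c^i\in\mathbb R^{N+1}$ such that each map

$$G^i(u)=c^i+\sum_Ja^i_J\bullet Z_J \tag{5}$$

parametrizes the graph of $\lambda_iw_i$ near $\phi^i(x^0)$. Precisely, $G^i=(y^i,\lambda_iw_i(y^i))$, where $y^i(0)=\phi^i(x^0)$ and $Dy^i(0)$ is invertible.

### 3.2. The classification

**Theorem 3.3** *Let $\lambda$ be admissible. Then $\phi^\lambda$ is a rule if and only if the agents share a technology at every point of a dense subset of $Q$.*

*This subset can be taken open, and the blocks can be taken to be the classes of dates with equal vectors $\mu_n=(\mu^i_n)_{i\le m}$. If a block has several dates, then $\phi_n$ is locally affine in $x_n$ for each of its dates $n$.*

*Proof.* "If" part. We first claim that, for $n\in K$ and $J\le K$, there are smooth scalar functions such that

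$$\partial_nZ_J=h_{JK}\,\partial_nZ_K,\qquad \partial_nG^i=H^i_K\,\partial_nZ_K. \tag{6}$$

We use backward induction on $J$, with $h_{KK}=1$. A term $a\bullet Z_{J'}$ of (4) or (5) does not depend on $u_n$ if $J'>K$. If $J'=K$, its derivative is $a\,\partial_nZ_K$. If $J'<K$, its derivative is $(a\bullet h_{J'K})\,\partial_nZ_K$, because $Z_K$ does not depend on $u_{J'}$. This proves (6).

Next, for $n\in K$, the first $n-1$ coordinates of $\partial_nZ_K$ vanish. Indeed,

$$\partial_nZ_K=\partial_ng_K+\sum_{K'>K}(\partial_n\kappa_{KK'})\bullet Z_{K'}.$$

The term indexed by $K'$ is zero unless $n<\min K'$. By backward induction, its coordinates before $\min K'$ vanish.

Hence each $Dy^i$ is lower triangular. By (6), the $m$ graphs have parallel tangent planes at the points $G^i(u)$, for $u$ near $0$. So the vectors $\lambda_i\nabla w_i(y^i(u))$ coincide. This means that $y^i(u)=\phi^i(x(u))$, where $x(u)=\sum_iy^i(u)$.

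It follows that $Dy^i=D\phi^i\,Dx$. Thus $Dx$ is invertible, and $D\phi^i(x^0)$ is lower triangular. By density and continuity, the same holds on all of $Q$.

"Only if" part. Let $Q_0$ be the open set of points near which the partition of the dates by the values of $\mu_n$ is constant. Every non-empty open subset of $Q$ meets $Q_0$: take a point of it at which the number of distinct values is maximal. Fix $x^0\in Q_0$ and work near this point.

Write $\mu_J$ for the common value on the block $J$. Since $\mu_J=\mu_{\min J}$, it depends only on $x_{\le\min J}$.

*Step 1: the structure equations.* Let $\nabla_j$ denote differentiation along the vector field $\ell_j$, and write $\nabla_j\ell_n=\sum_k\Gamma_{jn}^k\ell_k$. The first $n$ coordinates of $\ell_n$ are constant, so

$$\Gamma^k_{jn}=0\quad\text{for }k\le n. \tag{7}$$

Differentiating the first identity in (3) gives

$$D^2\phi^i(\ell_j,\ell_n)=(\nabla_j\mu^i_n)\,\ell_n+\sum_k(\mu_n^i-\mu^i_k)\,\Gamma^k_{jn}\,\ell_k .$$

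The left side is symmetric in $j$ and $n$. Hence, for $j\neq n$ and $k\notin\{j,n\}$,

$$(\mu_n-\mu_k)\,\Gamma^k_{jn}=(\mu_j-\mu_k)\,\Gamma^k_{nj},\qquad \nabla_j\mu_n=(\mu_j-\mu_n)\,\Gamma^n_{nj}. \tag{8}$$

If $J$ has several dates, the second identity gives $\nabla_j\mu_J=0$ for all $j\in J$. Taking $j=\min J$, we see that $\mu_J$ depends only on the coordinates before $\min J$. This proves the last assertion of the theorem.

*Step 2: adapted coordinates.* Let $P(k)$ be the set of dates $j\le k$ in the block of $k$. We claim that, if $j<n$ both lie outside $P(k)$, the bracket $[\ell_j,\ell_n]$ has no component along $\ell_k$. In other words, $\Gamma^k_{jn}=\Gamma^k_{nj}$. There are three cases.

- If $k<j$, both terms vanish by (7).
- If $j<k<n$, then $\Gamma^k_{jn}=0$ by (7). Also $\mu_j\ne\mu_k$, since $j\notin P(k)$. So (8) gives $\Gamma^k_{nj}=0$.
- If $k>n$, differentiate $\ell_n^\top S\ell_k=0$ along $\ell_j$. By (2), (3) and (7),
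$$\Gamma^k_{jn}\;\ell_k^\top S\ell_k=D^3W(\ell_j,\ell_n,\ell_k).$$
The same identity holds with $j$ and $n$ exchanged, and $D^3W$ is symmetric.

Since $P(k)\subseteq P(n)$ for $k\in P(n)$, the distribution spanned by $\{\ell_j:j\notin P(n)\}$ is closed under brackets. By the Frobenius theorem, there is a smooth function $u_n$ with

$$u_n(x^0)=0,\qquad \nabla_nu_n\ne0,\qquad \nabla_ju_n=0\ \text{ for } j\notin P(n).$$

The matrix $(\nabla_ju_n)_{n,j}$ is invertible, lower triangular and block diagonal, and so is its inverse. Hence $u$ is a coordinate system on a small box. Moreover, $\partial_nx$ is a combination of the $\ell_j$ with $j\ge n$ in the block of $n$. In particular, $x_n$ depends only on $u_{\le n}$.

Put $F^i=(\phi^i,\lambda_iw_i(\phi^i))$ and $F=\sum_iF^i=(x,W)$. By (3), $\nabla_nF^i=\mu_n^i\,(\ell_n,\,p\cdot\ell_n)=\mu_n^i\nabla_nF$. Therefore

$$\partial_nF^i=\mu^i_K\,\partial_nF\qquad(n\in K). \tag{9}$$

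Say that a function is *of type $K$* if it depends only on $u_1,\dots,u_{\min K}$ and, when $K$ has several dates, does not depend on $u_{\min K}$. By Step 1, $\mu_K$ is of type $K$.

*Step 3: mixed derivatives.* Let $j\in J$ and $n\in K$ with $J<K$. Compute $\partial_j\partial_nF^i$ from (9) in both orders, and use $\partial_n\mu_J=0$. Choosing $i$ with $\mu^i_J\ne\mu^i_K$ near $x^0$, we get

$$\partial_j\partial_nF=\gamma_{jK}\,\partial_nF,\qquad \gamma_{jK}=\frac{\partial_j\mu_K^i}{\mu^i_J-\mu^i_K}. \tag{10}$$

The function $\gamma_{jK}$ is of type $K$, and it vanishes if $j>\min K$.

*Step 4: integration.* Let $Z_J(u_J,u_{>J})$ be the value of $F$ when the blocks before $J$ are set to zero. Suppose that a map $R$ of the blocks $K\ge J_0$ satisfies $\partial_nR=\nu_K\,\partial_nZ_{J_0}$ for all $n\in K$ and $K\ge J_0$, with $\nu_K$ of type $K$. Then

$$R=R(0)+\sum_{K\ge J_0}a_K\bullet Z_K, \tag{11}$$

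where the exposure $a_K$ is $\nu_K$ with the blocks before $K$ set to zero. To see this, go from $0$ to $u$ by moving one block at a time, from the last to the first. While $K$ moves, the earlier blocks are still at zero, so the increment of $R$ is $a_K\bullet Z_K$.

By (9), formula (11) applies to $R=F^i$, with $J_0$ the first block. This gives (5).

To obtain (4), put $g_J(u_J)=Z_J(u_J,0)$. It has the property required in Definition 3.1, because $x_n$ depends only on $u_{\le n}$. For the last block nothing more is needed. Otherwise, let $J_0$ be the block after $J$, so that $Z_{J_0}=Z_J(0,\cdot)$. Integrating (10) along the segment from $0$ to $u_J$ gives, for $n\in K$ and $K>J$,

$$\partial_nZ_J(u_J,\cdot)=\nu_K\,\partial_nZ_{J_0},\qquad \nu_K=\exp\int_0^1\sum_{j\in J}u_j\,\gamma_{jK}(0,tu_J,u_{>J})\,dt .$$

By Step 3, $\nu_K$ is of type $K$. In particular, it does not involve the $u_j$ with $j\in J$ and $j>\min K$. Applying (11) to $R=Z_J(u_J,\cdot)$, with $u_J$ as a parameter, gives (4) with kernels of the required kind. □

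The next result shows that the kernels and exposures are subject to no hidden compatibility condition.

**Proposition 3.4** *Take a technology and $p^0\in\mathbb R^N$ with $p^0_N>0$. Assume that, for every block $J$, the function $(-p^0,1)\cdot g_J$ has a non-degenerate maximum at $0$, and that the $n$-th coordinate of $\partial_ng_J(0)$ is non-zero for $n\in J$. Then, for arbitrary positive exposures, the maps (5) parametrize near $0$ the graphs of utility functions for processes. These admit a Pareto optimal rule on some box.*

*Proof.* We have $Z_K(u_K,0)=g_K(u_K)$ and, in (6), $H^i_K(0)=a^i_K(0)>0$. So $Dy^i(0)$ and $\sum_iDy^i(0)$ are triangular and invertible.

By (6), the function $(-p^0,1)\cdot G^i$ has a critical point at $0$. Its second derivatives between different blocks vanish there, since $Z_K$ does not depend on earlier blocks. On the block $K$, its Hessian is $a^i_K(0)$ times that of $(-p^0,1)\cdot g_K$.

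Hence $G^i$ parametrizes a graph with gradient $p^0$ and negative definite Hessian at $y^i(0)$. The "if" part above then applies with unit weights. □

**Remark 3.5** Suppose that on no open set is a payment $\phi_n$ affine in $x_n$. Then all blocks are single dates. The general local solution is then described by $N$ functions of one variable for each agent, $N$ common curves $g_n$, and $N(N-1)/2$ common functions of two variables. The treaty is computed forwards. At date $n$ one solves the scalar equation $\sum_iy^i_n(u_{\le n})=x_n$ for $u_n$, and pays $y^i_n(u_{\le n})$ to agent $i$.

**Remark 3.6** Theorem 3.3 is related to earlier work in three ways.

i) With a single block, (5) says that the graphs are dilations of one another. This is the case of Gorman (1961) and Wilson (1968). With single dates, zero kernels and curves $g_n$ whose payments move along straight lines, one obtains a common linear habit, as in Schroder and Skiadas (2002).

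ii) Carlier, Dana and Galichon (2012) study the maps $\phi^\lambda$ for several goods at one date. There, non-anticipation plays no role.

iii) By (2), $-W$ is a convex entropy, in the sense of Friedrichs and Lax (1971), for the system of conservation laws with flux $\phi^i$. Our proof borrows from the geometry of such systems. The identities (8) are standard (see Sévennec (1994)), and the argument for repeated eigenvalues in Step 1 is that of Boillat (1972). Relation (9) is a Combescure transformation in the sense of Darboux (see Tsarev (1993)). In that theory, the existence of coordinates such as $u$ is a special property. Step 2 shows that non-anticipation and Pareto optimality together force it.

## 4. RULES FOR ALL WEIGHTS

In one period, every choice of weights gives a rule. Over several periods this stronger requirement leads to kernels of convolution type.

Take vectors $d_n\in e_n+\operatorname{span}(e_j:j>n)$, numbers $q_n\neq0$, and smooth functions $\chi_{nk}$ of one variable, for $n<k$. Define backwards

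$$\xi_n(s,u_{>n})=(d_n,\,q_ne^{-s})+\sum_{k>n}\int_s^{u_k}\chi_{nk}(t-s)\,\xi_k(t,u_{>k})\,dt, \tag{12}$$

and put

$$G^i(u)=c^i+\sum_n\int_0^{u_n}a^i_n(s)\,\xi_n(s,u_{>n})\,ds. \tag{13}$$

**Theorem 4.1**

1. *Assume that all weights near $\lambda$ are admissible and give rules. Let $x^0\in Q$ be a point at which $\mu_1,\dots,\mu_N$ are distinct and $p\cdot\ell_n\ne0$ for all $n$. Then, near the points $\phi^i(x^0)$, the graphs of the $\lambda_iw_i$ have the form (12)–(13).*
2. *Conversely, let $q_n=1$, and let $a^i_n:\mathbb R\to[\alpha,\beta]$ be smooth, with $\alpha>0$. Let the $\chi_{nk}$ have compact support in $(0,\infty)$, with*
$$\varepsilon:=\sum_{n<k}\int\big(|\chi_{nk}|+|\chi_{nk}'|\big)\le\frac{\alpha}{3\beta}.$$
*Then (13) parametrizes the graph of a utility function for processes $w_i$ on all of $\mathbb R^N$. With $Q=\mathbb R^N$, every weight vector is admissible and gives a rule.*

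*Proof.* 1. By (2), we may use $p$ as a coordinate near $p^0=p(x^0)$. For $\rho$ near 1, give agent 1 the path at which $\lambda_1\nabla w_1=\rho p$, and each other agent the path at which $\lambda_i\nabla w_i=p$. This is optimal for the weights $(\lambda_1/\rho,\lambda_2,\dots,\lambda_m)$. Theorem 2.5 then gives $\ell_n(\rho p)=\ell_n(p)$.

Take the coordinates $u$ of Step 2 above; all blocks are now single dates. By (2) and (3), $du_n$ is a non-zero multiple of $\ell_n\cdot dp$. Hence dilations of $p$ permute the level sets of $u_n$, and $u_n$ has non-zero derivative along the ray through $p^0$. Replace $u_n$ by a function of itself so that $u_n(e^{-\theta}p^0)=\theta$. Then, locally,

$$p(u+\theta\mathbf 1)=e^{-\theta}p(u),\qquad \ell_n(u+\theta\mathbf 1)=\ell_n(u). \tag{14}$$

Put $\xi_n=(\ell_n,p\cdot\ell_n)$. Then $\partial_nF=H_n\xi_n$, where $H_n=\partial_nx_n\neq0$ depends only on $u_{\le n}$. Let $j<n$. By (10), $\partial_j\xi_n$ is a multiple of $\xi_n$. Since the $n$-th coordinate of $\xi_n$ is 1, we get $\partial_j\xi_n=0$.

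Again by (10), $\partial_n\xi_j=h_{jn}\xi_n$, where $h_{jn}=\gamma_{jn}H_n/H_j$ depends only on $u_{\le n}$. This function is the $n$-th coordinate of $\partial_n\xi_j$. So it does not depend on $u_1,\dots,u_{j-1}$, and by (14) it is invariant under shifts along $\mathbf 1$.

Set $\chi_{jn}(r)=h_{jn}(0,\dots,0,r)$, $d_n=\ell_n(x^0)$ and $q_n=p^0\cdot d_n$. By (14), $\xi_j(s\mathbf 1)=(d_j,q_je^{-s})$. Starting from $s\mathbf 1$ and moving $u_N,u_{N-1},\dots,u_{j+1}$ in turn, we obtain (12). Integrating $\partial_nF^i=\mu^i_nH_n\xi_n$ from $0$ in the same order gives (13).

2. Because of the supports, the lower limit $s$ in (12) may be replaced by $-\infty$. Fix $u$ and write $\xi_n$ for $\xi_n(u_n,u_{>n})$. For $j<n$, backward induction gives $\partial_n\xi_j(s,u_{>j})=h_{jn}(s)\,\xi_n$, where

$$h_{jn}(s)=\chi_{jn}(u_n-s)+\sum_{j<k<n}\int_{-\infty}^{u_k}\chi_{jk}(t-s)\,h_{kn}(t)\,dt .$$

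The finite number $\eta=\sum_{j<n}\int|h_{jn}|$ satisfies $\eta\le\varepsilon+\varepsilon\eta$. Hence $\beta\eta\le\alpha/2$. Therefore $\partial_nG^i=H^i_n\xi_n$, with

$$H^i_n=a^i_n(u_n)+\sum_{j<n}\int_0^{u_j}a^i_j(s)\,h_{jn}(s)\,ds\ \ge\ \alpha/2 .$$

The first $N$ coordinates $y^i$ of $G^i$ thus have a lower triangular Jacobian, with diagonal at least $\alpha/2$. Solving one coordinate at a time shows that $y^i$ is a diffeomorphism of $\mathbb R^N$. So $G^i$ parametrizes the graph of a smooth function $w_i$.

The gradient $p(u)=\nabla w_i(y^i(u))$ is determined by the equations $(-p,1)\cdot\xi_n=0$. It is therefore independent of $i$, and $p_N=e^{-u_N}>0$. A shift of all arguments by $\theta$ multiplies the last coordinate of $\xi_n$ by $e^{-\theta}$ and leaves the others unchanged. Hence $p(u+\theta\mathbf 1)=e^{-\theta}p(u)$.

To prove concavity, fix $u$ and $p=p(u)$, and put $\pi_n(s)=(-p,1)\cdot\xi_n(s,u_{>n})$. Then $\pi_n(u_n)=0$ and

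$$\pi_n'(s)+e^{-s}=-\sum_{k>n}\int_{-\infty}^{u_k}\chi_{nk}'(t-s)\,\pi_k(t)\,dt .$$

We claim that $|\pi_n'(s)+e^{-s}|\le e^{-s}/2$ for all $s$. If this holds for $k>n$, then $|\pi_k(t)|\le\frac32e^{-t}$ for $t\le u_k$. The right side above is then at most $\frac32\varepsilon e^{-s}\le e^{-s}/2$ in absolute value. This proves the claim by backward induction.

The function $(-p,1)\cdot G^i$ has a critical point at $u$, where its Hessian is $(Dy^i)^\top\nabla^2w_i\,Dy^i$. Since $\partial_j\xi_n=0$ for $j<n$, this Hessian is diagonal, with entries $H^i_n\pi_n'(u_n)<0$. So $\nabla^2w_i$ is negative definite.

Finally, let $\lambda_i=e^{\theta_i}$. At the points $y^i(u+\theta_i\mathbf 1)$, all the vectors $\lambda_i\nabla w_i$ equal $p(u)$. The sum $x(u)$ of these points is again a diffeomorphism of $\mathbb R^N$ with lower triangular Jacobian. Hence $\lambda$ is admissible and $\phi^\lambda$ is non-anticipative. □

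**Remark 4.2** In part 2, the after-effect $\ell_n$ consists of the first $N$ coordinates of $\xi_n$. All after-effects are constant only if all the $h_{jn}$, and hence all the $\chi_{jn}$, vanish. Any non-zero kernel therefore gives preferences that are not of linear habit type. The functions $a_n^i$ play the role of risk tolerances, and they can be chosen freely in $[\alpha,\beta]$ for each agent and each date.

## 5. APPLICATION TO RECURSIVE UTILITIES AND TO INFERENCE

### 5.1. Recursive utilities

We now enlarge the class of preferences to that of Kreps and Porteus (1978). In a finite model, let $U_i(Y)=\mathbb EV_1$, where $V_N$ is a smooth function of the path $Y$ and

$$V_n=\Psi^i_n\big(Y_{\le n},\,\mathbb E[V_{n+1}\mid\mathcal F_n]\big),\qquad n<N.$$

The aggregators $\Psi^i_n$ are smooth, with positive derivative in the last argument. We assume that the utility $w_i(y)$ of a sure path satisfies Definition 2.1.

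If all information arrives at date 1, then $U_i=\mathbb Ew_i$. The first part of the proof of Lemma 2.3 uses only such models. So every Pareto optimal rule $\phi$ for these functionals equals some $\phi^\lambda$, and Theorem 3.3 applies to the $w_i$. It remains to see what the aggregators can be.

Fix $n<N$ and a history $x_{\le n}$, and put $y^i=\phi^i_{\le n}(x_{\le n})$. Define

$$\Phi_i(b)=\Psi^i_1\big(y^i_1,\Psi^i_2(y^i_{\le2},\dots\Psi^i_n(y^i_{\le n},b)\dots)\big).$$

For a continuation $z=x_{>n}$, let $b_i(z)$ be the value of $V_{n+1}$ on the sure path $\phi^i(x_{\le n},z)$. Thus $\Phi_i(b_i(z))=w_i(\phi^i(x_{\le n},z))$.

**Theorem 5.1** *Let $\phi$ be a Pareto optimal rule for these functionals. After each history $x_{\le n}$ with $1\le n<N$, at least one of the following holds:*

1. *every $\Phi_i$ is affine on the range of $b_i$;*
2. *there are constants $\theta_i$ such that $(\mu_j^i-\theta_i)\,p\cdot\ell_j=0$ for all $i$, all $j>n$ and all $z$.*

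*In the second case, if the numbers $p\cdot\ell_j$ with $j>n$ never vanish, the rest of the treaty is a quota share: $\phi^i_{>n}(x_{\le n},z)=\theta_iz+\text{constant}$.*

In the first case, all agents are indifferent between learning the continuation at date 1 and at date $n+1$, as under expected utility.

*Proof.* Consider the following model. With probability $1/2$, it is announced at date 1 that the path is a fixed $x^*$. Otherwise the path starts with $x_{\le n}$, and $z$ is drawn from a finite lottery $\sigma$ and revealed at date $n+1$. Let $\bar b_i=\sum_z\sigma(z)b_i(z)$.

The marginal utilities of agent $i$ for a date $N$ payment, in the states $x^*$ and $z$, are

$$\frac{p_N(x^*)}{2\lambda_i}\qquad\text{and}\qquad \frac{\sigma(z)\,p_N(x_{\le n},z)}{2\lambda_i}\cdot\frac{\Phi_i'(\bar b_i)}{\Phi_i'(b_i(z))}.$$

Their ratio cannot depend on $i$, since otherwise two agents would gain from a small swap. So, for any agents $i$ and $k$, the function $\Phi_i'(b_i)/\Phi_k'(b_k)$ takes the same value at $\bar b$ and at each $b(z)$ with $\sigma(z)>0$. As $\sigma$ is arbitrary, this function is constant on the convex hull $C_{ik}$ of all the points $(b_i(z),b_k(z))$.

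Suppose that some $C_{ik}$ has an interior point. Then $\Phi_i'$ is constant on the projection of the interior, and by continuity on the range of $b_i$. As all the ratios are constant, the same holds for every agent. This is case 1.

Otherwise every $C_{ik}$ lies in a line. Each $b_i$ is strictly increasing in $x_N$, so the differentials $db_i$ are constant positive multiples of each other. The same is then true of the differentials $\lambda_i\Phi_i'(b_i)\,db_i=d(\lambda_iw_i\circ\phi^i)$, taken with respect to $z$. Their sum is $dW$, so they equal $\theta_i\,dW$ for constants $\theta_i$. Evaluating them on $\ell_j$, for $j>n$, gives case 2.

The last assertion follows from (3), since these $\ell_j$ span the coordinates after $n$. □

**Remark 5.2** Suppose that one agent has a utility of the usual constant elasticity form of Epstein and Zin (1989), and that it is not time-additive. Then $\Psi_1^i$ is affine on no interval of continuation values. Also $w_i=T(\sum_nv_n(y_n))$, with $T'>0$, $v_n'>0$ and $v_n''<0$. If $p\cdot\ell_j=0$, Definition 2.4 would give $\ell_j=e_j$, and then $p\cdot\ell_j=p_j>0$, a contradiction. So every Pareto optimal rule to which this agent is a party is a quota share from date 2 on, with terms fixed at date 1.

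### 5.2. Inference of preferences

We now take two agents and turn to the opposite case, in which their after-effects differ at every date before the last. As the proof below shows, this means that each of these payments reacts, at first order, to some news about later risks. The treaties then depend on the model, and this dependence reveals the preferences.

**Theorem 5.3** *Let $m=2$, let $\lambda$ be admissible, and let $x^0\in Q$ satisfy*

$$\ell^1_n(\phi^1(x^0))\ne\ell_n^2(\phi^2(x^0))\qquad\text{for all } n<N. \tag{15}$$

*Let $\tilde w_1,\tilde w_2$ be utility functions for processes on $D_1,D_2$. Assume that, in every finite model, each Pareto optimal allocation for $(w_1,w_2)$ is also Pareto optimal for $(\tilde w_1,\tilde w_2)$. Then $\tilde w_i$ is a positive affine transformation of $w_i$ near $\phi^i(x^0)$, for $i=1,2$.*

*If the four functions are real analytic, the conclusion holds on all of $D_i$, and the point in (15) may be allowed to depend on $n$.*

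*Proof.* The two-state argument of Lemma 2.3 gives weights $\tilde\lambda$ such that $\tilde\lambda_1\nabla\tilde w_1(\phi^1)=\tilde\lambda_2\nabla\tilde w_2(\phi^2)$ on $Q$. Absorb $\lambda$ and $\tilde\lambda$ into the utilities.

Fix $x$ near $x^0$, so that (15) holds at $x$. Let $A,B$ be the negatives of the Hessians of $w_1,w_2$ at $\phi^1(x),\phi^2(x)$, and define $\tilde A,\tilde B$ likewise. Write $M^{[k]}$ for the principal submatrix of $M$ on the dates $k,\dots,N$.

*Step 1: the response to news.* Let $h$ vanish before date $k$. Consider three equally likely states. The first has path $x$ and is recognized at date 1. The other two have paths $x\pm\varepsilon h$ and are told apart at date $k$.

The implicit function theorem, applied to (1), gives a $\lambda$-optimal allocation that is smooth in $\varepsilon$ near $0$. It is also Pareto optimal for $(\tilde w_1,\tilde w_2)$. It equals $\phi(x)$ in the first state, so the corresponding weights are $\tilde\lambda$.

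By symmetry, the derivative of $Y^1$ at $\varepsilon=0$ in the last two states is $\pm\eta$, for some vector $\eta$. Adaptedness forces $\eta$ to vanish before date $k$. Differentiating (1) at the dates $k,\dots,N$ gives

$$A^{[k]}\eta=B^{[k]}(h-\eta),$$

and the same equation with tildes. As $h$ is arbitrary,

$$(A^{[k]})^{-1}B^{[k]}=(\tilde A^{[k]})^{-1}\tilde B^{[k]},\qquad k=1,\dots,N. \tag{16}$$

*Step 2: the Hessians.* Replace each of the four matrices $M$ by $C^\top MC$, with $C$ lower triangular and invertible. This acts on $M^{[k]}$ through $C^{[k]}$, so it preserves (15) and (16). We may therefore assume that $A=I$.

Then (15) says that $b_n=(B_{jn})_{j>n}$ is non-zero for every $n<N$. Equivalently, for $k=n$ in Step 1, some $h$ with $h_n=0$ gives $\eta_n\ne0$. This is the reaction to news mentioned above.

Now (16) reads $\tilde B^{[k]}=\tilde A^{[k]}B^{[k]}$. Comparing $k=n$ with $k=n+1$ gives $(\tilde A_{jn})_{j>n}\,b_n^\top=0$. Hence $\tilde A$ is diagonal.

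The symmetry of $\tilde B=\tilde AB$ gives $\tilde A_{jj}=\tilde A_{nn}$ whenever $B_{jn}\ne0$. Every date $n<N$ is linked in this way to a later date. Thus $\tilde A=cA$ and $\tilde B=cB$ for one number $c=c(x)>0$.

*Step 3: integration.* The maps $\phi^i$ are local diffeomorphisms, so $\nabla^2\tilde w_1=c\,\nabla^2w_1$ on a neighbourhood of $\phi^1(x^0)$. The symmetry of third derivatives gives

$$\frac{\partial c}{\partial y_j}A_{kn}=\frac{\partial c}{\partial y_k}A_{jn}.$$

The rows of $A$ are independent and $N\ge2$, so $c$ is locally constant. Hence $\nabla\tilde w_i=c\nabla w_i+d$ near $\phi^i(x^0)$. The vector $d$ is the same for both agents, since their gradients agree along $\phi$.

Take $\rho\ne1$ near 1 and $p$ near $p(x^0)$. The sure paths at which $\nabla w_1=p$ and $\nabla w_2=\rho p$ form a Pareto optimal allocation of a path in $Q$. So the non-zero vectors $cp+d$ and $c\rho p+d$ are collinear, and $d$ is a multiple of $p$. This holds for an open set of vectors $p$, so $d=0$.

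In the analytic case, the conclusion extends to the connected sets $D_i$. Moreover $\phi$ is analytic. So each inequality in (15), if it holds at one point, holds on a dense open subset of $Q$, and these subsets intersect. □

**Remark 5.4** For two dates and analytic utilities we obtain an alternative. Either every admissible weight vector gives a rule, or the Pareto optimal allocations identify both utilities.

Aloqeili, Carlier and Ekeland (2014) prove identification from a one-period sharing rule for several goods, with at least three agents and under a rank condition. Theorem 5.3 covers a bilateral contract by using the dates at which information arrives.

**Remark 5.5** Condition (15) cannot be dropped at any date $n$. Suppose that each $w_i$ is the sum of a function of $y_{\le n}$ and a function of $y_{>n}$. Then the weighted problem splits in two. Multiplying the second function of both agents by the same positive constant leaves all Pareto optimal allocations unchanged.

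## 6. SOME EXAMPLES

In each example we assume that Definition 2.1 holds and that the weights are admissible.

### 6.1. Time-additive utilities and linear habits

If one agent is time-additive, his after-effects are the vectors $e_n$. By Theorem 2.5, a rule exists only if the Hessians of all the other agents are diagonal along it.

More generally, let $w_i(y)=\sum_nv_{i,n}(y_n-\rho_iy_{n-1})$, with $y_0=0$. Then

$$\ell^i_n=e_n+\rho_ie_{n+1}+\rho_i^2e_{n+2}+\cdots$$

So a rule exists if and only if all the $\rho_i$ are equal, whatever the functions $v_{i,n}$. If two agents have $\rho_1\ne\rho_2$, mutuality and comonotonicity both fail in some models, and (15) holds at every point.

### 6.2. State-dependent discounting

Section 5.1.2 of Barrieu and Scandolo (2008) considers two agents with $w_i(y)=v_i(y_1)+\beta_i(y_1)v_i(y_2)$. With $RA_i=-v_i''/v_i'$, the after-effect of the first date is

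$$\ell^i_1=\Big(1,\ \frac{\beta_i'(y_1)}{\beta_i(y_1)\,RA_i(y_2)}\Big).$$

Suppose that a rule exists, and fix $x_1$ such that $\beta_1'(\phi^1_1(x_1))\neq0$. Equality of the after-effects forces the ratio $RA_1(\phi_2^1)/RA_2(\phi_2^2)$ to be independent of $x_2$. Since $\mu^1_2=RA_2/(RA_1+RA_2)$, the second payment must be affine in $x_2$.

## 7. CONCLUDING COMMENTS

For smooth expected utilities with negative definite Hessian and interior optima, the three features of Borch's theorem extend to several periods exactly when the agents agree on the after-effects of each payment. Theorem 3.3 describes all such agents. They may differ widely in their attitudes to risk, but they must share the mechanism that links the dates.

The results have limits. The normal form is local, and we have not described how two forms with different blocks meet at the boundary of $Q_0$. The convolution form of Section 4 is shown to be necessary only at non-degenerate points. Theorem 5.3 uses the optimal allocations of many models, and does not say how much can be learned from finitely many transactions. Finally, binding constraints such as limited liability are excluded by our interior assumption. It would be useful to know whether the recursion (4), with non-smooth exposures, also describes the rules that arise under such constraints.
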